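# A SHORT PROOF OF SUFFICIENCY FOR THE BASIC PROBLEM IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of the sufficiency theorems of Jacobi and Weierstrass for the fixed-endpoint problem in $\mathbf R^n$. They are obtained in the generality reached by Clarke and Zeidan [2]: the Lagrangian is only $C^2$, the candidate arc is smooth or piecewise-smooth, the competitors are absolutely continuous, and the minimum is strict. We first fix the terminology and state the theorems, and then compare the argument with earlier ones.

1.1 *The problem.* Let $L:[a,b]\times\mathbf R^n\times\mathbf R^n\to\mathbf R$ be of class $C^2$, and let $x_a,x_b\in\mathbf R^n$. A *feasible arc* is an absolutely continuous function $y:[a,b]\to\mathbf R^n$ with $y(a)=x_a$ and $y(b)=x_b$. Its cost is

$$J(y):=\int_a^b L(t,y(t),\dot y(t))\,dt .$$

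For the arcs occurring in the theorems, the proof will show that this integral is defined in $(-\infty,+\infty]$.

We fix a feasible arc $x$ of class $C^1$; corners are treated at the end of Section 3. A feasible arc $y$ lies in the *tube* $T(x;\epsilon)$ if $|y(t)-x(t)|<\epsilon$ for all $t$. It lies in the *restricted tube* $RT(x;\epsilon)$ if also $|\dot y(t)-\dot x(t)|<\epsilon$ almost everywhere. We call $x$ a *weak local minimum* if it minimizes $J$ in some restricted tube, and a *strong local minimum* if it does so in some tube. The minimum is *strict* if every other feasible arc there costs more.

1.2 *The conditions for a weak local minimum.* Evaluating derivatives at $(t,x(t),\dot x(t))$, put

$$p=L_v,\qquad P=L_{vv},\qquad R=L_{vx},\qquad S=L_{xx},$$

where $R_{ij}=\partial^2L/\partial v_i\partial x_j$. These are continuous functions of $t$, and $P$ and $S$ are symmetric. A star denotes the transpose. The *Jacobi equation* is the following system for $C^1$ functions $u,z$ with values in $\mathbf R^n$:

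$$z=P\dot u+Ru,\qquad \dot z=R^*\dot u+Su. \tag{1.1}$$

A point $c>a$ is *conjugate* to $a$ if (1.1) has a solution with $u(a)=u(c)=0$ and $u\not\equiv0$ on $[a,c]$. The Euler equation and the strengthened conditions of Legendre and Jacobi read as follows.

(E) $\quad p$ is $C^1$ and $\dot p(t)=L_x(t,x(t),\dot x(t))$ on $[a,b]$.

(L)′ $\quad P(t)$ is positive definite for every $t$ in $[a,b]$.

(J)′ $\quad$ No point of $(a,b]$ is conjugate to $a$.

THEOREM 1. *Under* (E), (L)′ *and* (J)′, *the arc $x$ is a strict weak local minimum. More precisely, there are $r,m>0$ such that every feasible $y$ in $RT(x;r)$ satisfies*

$$J(y)-J(x)\ \ge\ m\int_a^b|\dot y-\dot x|^2\,dt .$$

1.3 *The conditions for a strong local minimum.* The strengthened Weierstrass condition asks that the graph of $L(t,y,\cdot)$ lie above its tangent planes at all points near the arc.

(W)′ $\quad$ There is $\epsilon_0>0$ such that

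$$L(t,y,w)\ \ge\ L(t,y,v)+\langle L_v(t,y,v),w-v\rangle$$

whenever $t\in[a,b]$, $|y-x(t)|<\epsilon_0$, $|v-\dot x(t)|<\epsilon_0$ and $w\in\mathbf R^n$.

THEOREM 2. *Under* (E), (L)′, (J)′ *and* (W)′, *the arc $x$ is a strict strong local minimum. More precisely, there are $\epsilon,\mu>0$ such that every feasible $y$ in $T(x;\epsilon)$ satisfies*

$$J(y)-J(x)\ \ge\ \mu\int_a^b\min\{|\dot y-\dot x|^2,\ |\dot y-\dot x|\}\,dt .$$

In both theorems strictness follows from the estimate, since $y(a)=x(a)$.

1.4 *Earlier proofs and the present one.* The traditional proof of Theorem 2 imbeds $x$ in a field of extremals [5]. Fields were avoided by Levi (see the account in [1]), by Reid's expansion method [8], and by the indirect method of Hestenes [7]. These approaches combine the theory of the second variation with further estimates on the excess function.

The closest work is that of Clarke and Zeidan [2] (see also [10]), who prove both theorems with one quadratic verification function. We keep their function, whose origin is Legendre's completion of the square. For a symmetric matrix function $Q$ of class $C^1$ and $h,k\in\mathbf R^n$, set

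$$G(t,h,k):=L(t,x+h,\dot x+k)-L(t,x,\dot x)-\langle\dot p,h\rangle-\langle p,k\rangle-\tfrac12\langle\dot Qh,h\rangle-\langle Qh,k\rangle, \tag{1.2}$$

where $x$, $p$, $Q$ and their derivatives are evaluated at $t$. The Hamilton-Jacobi inequality verified in [2] amounts to $G\ge0$, and it is used through the following standard fact.

PROPOSITION 3. *Assume* (E). *Let $y$ be feasible, put $h=y-x$, and suppose that $G(t,h(t),\dot h(t))\ge0$ almost everywhere. Then $J(y)$ is defined in $(-\infty,+\infty]$, and*

$$J(y)-J(x)=\int_a^bG(t,h(t),\dot h(t))\,dt .$$

*Proof.* The function $\varphi=\langle p,h\rangle+\frac12\langle Qh,h\rangle$ is absolutely continuous and vanishes at $a$ and $b$. By (1.2),

$$L(t,y,\dot y)=L(t,x,\dot x)+\dot\varphi+G(t,h,\dot h)$$

almost everywhere. The first two terms on the right are integrable and the third is nonnegative, so we may integrate. ∎

The work therefore lies in choosing $Q$ and in proving $G\ge0$. Both steps are shortened here.

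In [2], $Q$ is produced in two stages. A nonsingular matrix solution of the Jacobi equation is assembled from solutions vanishing at $a$ and at $b$, and its nonsingularity is proved by computing the second variation of a broken solution in two ways. (For this linear theory see [3], [9] and, recently, [4].) Then Gronwall's lemma and the Arzelà-Ascoli theorem show that (J)′ survives the replacement of $S$ by $S-\lambda I$. In Section 2 one initial-value problem replaces both stages, the same small number $\lambda$ serving as the shift of $S$ and as the initial value. Neither perturbation is new separately. The first is that of [2], and a similar one occurs in [5]. The second is used for $n=1$ by Hager [6], whose treatment of weak minima adds a small multiple of a second solution to the one vanishing at $a$.

To prove $G\ge0$, the argument of [2] optimizes over the velocity by means of the implicit function theorem, patches the resulting local solutions together, and differentiates the optimal value twice. Section 3 needs none of this. Taylor's formula in $(h,k)$ handles small velocities, and a three-point inequality along a ray handles all others. The growth estimates, which are of a kind familiar from [7] and [8], come with no extra work.

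Beyond calculus, we use only the fact that a linear system of differential equations whose coefficients and initial data are continuous in time and in a parameter has a unique solution on the whole interval, jointly continuous in time and in the parameter.

**2. A perturbed Jacobi system.** The Hessian of $G(t,\cdot,\cdot)$ at the origin is the quadratic form

$$\Omega_t(h,k)=\langle Pk,k\rangle+2\langle(R-Q)h,k\rangle+\langle(S-\dot Q)h,h\rangle .$$

PROPOSITION 4. *Under* (L)′ *and* (J)′, *there is a symmetric $Q$ of class $C^1$ for which $\Omega_t$ is positive definite for every $t$ in $[a,b]$.*

*Proof.* For $\lambda\ge0$, let the $n\times n$ matrix functions $U_\lambda,V_\lambda$ solve

$$V=P\dot U+RU,\qquad \dot V=R^*\dot U+(S-\lambda I)U,\qquad U(a)=\lambda I,\quad V(a)=I. \tag{2.1}$$

Substituting $\dot U=P^{-1}(V-RU)$ turns this into a first-order linear system with continuous coefficients. Hence $U_\lambda(t)$, $V_\lambda(t)$ and $\dot U_\lambda(t)$ exist on $[a,b]$ and are continuous in $(t,\lambda)$.

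We claim that $U_\lambda$ is invertible throughout $[a,b]$ for small $\lambda>0$. The matrix $\dot U_0(a)=P(a)^{-1}$ is positive definite. By continuity there is $c\in(a,b)$ such that $\langle\dot U_\lambda(t)\xi,\xi\rangle\ge0$ for all $t\in[a,c]$, all $\xi\in\mathbf R^n$ and all small $\lambda$. Integrating from $a$ gives

$$\langle U_\lambda(t)\xi,\xi\rangle\ge\lambda|\xi|^2\qquad(a\le t\le c),$$

which proves the claim on $[a,c]$. For $\xi\ne0$, the pair $(U_0\xi,V_0\xi)$ solves (1.1), and $U_0\xi$ vanishes at $a$ with nonzero derivative. By (J)′ it has no other zero. Thus $\det U_0\neq0$ on the compact interval $[c,b]$, and so $\det U_\lambda\ne0$ there for small $\lambda$. The claim follows.

Fix such a $\lambda>0$, drop the subscript, and put $Q=VU^{-1}$ and $K=\dot UU^{-1}$. The matrix $U^*V$ equals $\lambda I$ at $a$, and its derivative

$$\dot U^*P\dot U+\dot U^*RU+U^*R^*\dot U+U^*(S-\lambda I)U$$

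is symmetric. Hence $U^*V$ is symmetric, and so is $Q=(U^{-1})^*(U^*V)U^{-1}$. The two equations in (2.1) now give

$$Q-R=PK,\qquad \dot Q=\dot VU^{-1}-QK=S-\lambda I-(Q-R)^*K=S-\lambda I-K^*PK .$$

Consequently

$$\Omega_t(h,k)=\langle P(k-Kh),\,k-Kh\rangle+\lambda|h|^2,$$

which is positive unless $h=k=0$. ∎

**3. Proof of the two theorems.** Define $G$ by (1.2), with $Q$ as in Proposition 4. At $(h,k)=(0,0)$ the function $G(t,\cdot,\cdot)$ vanishes, and by (E) so does its gradient. Its Hessian is continuous in $(t,h,k)$ and positive definite on the compact set $[a,b]\times\{(0,0)\}$. Hence there are $r>0$ and $0<m\le M$ such that the eigenvalues of this Hessian lie in $[2m,2M]$ for all $t$ whenever $|h|,|k|\le r$. Taylor's formula yields

$$m(|h|^2+|k|^2)\ \le\ G(t,h,k)\ \le\ M(|h|^2+|k|^2)\qquad(|h|,|k|\le r). \tag{3.1}$$

The left inequality and Proposition 3 prove Theorem 1.

Now assume (W)′ as well. Decrease $r$ so that $r<\epsilon_0$, and put $\epsilon=r\sqrt{m/(2M)}<r$. Let $t\in[a,b]$, $|h|<\epsilon$ and $|k|>r$, and set $\theta=r/|k|\in(0,1)$.

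The function $G(t,h,\cdot)$ differs from $L(t,x+h,\dot x+\cdot\,)$ by an affine function. By (W)′, it therefore lies above its tangent plane at the point $\theta k$, which has norm $r$. Apply this at $k$ and at $0$, and add the two inequalities with weights $\theta$ and $1-\theta$. The linear terms cancel, leaving

$$\theta\,G(t,h,k)+(1-\theta)\,G(t,h,0)\ \ge\ G(t,h,\theta k).$$

Since (3.1) applies at both $(h,0)$ and $(h,\theta k)$, we get

$$\theta\,G(t,h,k)\ \ge\ mr^2-M|h|^2\ \ge\ \tfrac12mr^2,$$

that is, $G(t,h,k)\ge\frac12mr|k|$. Together with (3.1), this shows that for $\mu=\min\{m,\frac12mr\}$,

$$G(t,h,k)\ \ge\ \mu\min\{|k|^2,|k|\}\qquad(|h|<\epsilon,\ k\in\mathbf R^n).$$

Proposition 3 now gives Theorem 2. ∎

*Remarks.* (i) Both theorems hold for a piecewise-smooth arc $x$, with the usual reading of the hypotheses. Divide $[a,b]$ into finitely many closed intervals on each of which $x$ is $C^1$. Conditions (E), (L)′ and (W)′ are imposed on each of these intervals, with one-sided derivatives at the ends. The function $p$ in (E) and the solutions $(u,z)$ of (1.1) are required to be continuous across the corners.

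To prove this, solve (2.1) on the successive intervals, keeping $U$ and $V$ continuous. They remain continuous in $(t,\lambda)$, and so does $\dot U$ on the first interval. If $c$ is chosen in that interval, the proof of invertibility is unchanged. The matrix $U^*V$ is continuous, with symmetric derivative on each interval, so $Q$ is symmetric, continuous and piecewise $C^1$. The formula for $\Omega_t$ and the estimates of this section hold on each interval, and since there are finitely many, the constants can be chosen in common. Finally, $\varphi$ is still absolutely continuous, so Proposition 3 applies.

(ii) The order of growth in Theorem 2 cannot be improved in general. For $L=\sqrt{1+|v|^2}$ and $x=0$ all the hypotheses hold, while $J(y)-J(x)\le\int_a^b\min\{|\dot y|^2,|\dot y|\}\,dt$ for every feasible $y$.
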